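# Polar Regret Circuits: The Price of Negating a Regret Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret circuits turn black-box regret minimizers for convex sets into regret minimizers for their products, affine images and convex hulls, and they preserve the rate $\sqrt T$. We ask whether there is such a circuit for the *polar* of a set. There is, but it cannot preserve the rate. With one call to the black box per round, the best possible regret in dimension $n$ is

$$\widetilde\Theta\big(\min\{\sqrt{nT},\ T^{3/4}\}\big).$$

Up to logarithms, we also determine the optimal regret for every number of calls per round. The lower bound holds for randomized circuits with unlimited computation, and it persists when infeasible decisions are allowed but charged. As an application, we show that any formula built from products, linear maps, convex hulls, intersections and polars pays this price at most once.

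## 1. Introduction

Farina, Kroer and Sandholm (2019) introduced *regret circuits*, which assemble a regret minimizer for a composite convex set from regret minimizers for its parts. Their circuits for products, affine images and convex hulls use no description of those parts. They only pass losses to the black boxes and combine the decisions that come back.

One basic operation is missing from this calculus: the polar

$$\mathcal X^\circ=\{y:\langle x,y\rangle\le 1\text{ for all }x\in\mathcal X\}.$$

If convex hull is OR and intersection is AND, then polarity is NOT: it is an involution that exchanges the two. It also arises in games. If a player pays $x^\top Ay$ to an opponent with strategy set $\mathcal X$, then her strategies with worst-case payment at most $v>0$ are those in $(A^\top\mathcal X/v)^\circ$.

We ask how well one can minimize regret on $\mathcal X^\circ$ when the only access to $\mathcal X$ is a regret minimizer. We know of no earlier study of this question, and we answer it up to logarithmic factors.

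The closest work concerns exact oracles. Linear optimization over $\mathcal X$ gives separation over $\mathcal X^\circ$ (Grötschel et al., 1988), and separation suffices for $\sqrt T$ regret (Mhammedi, 2022; 2024; Garber and Kretzu, 2022). However, a regret minimizer needs order $T$ calls to simulate one optimization to accuracy $T^{-1/2}$. Combining these methods with blocking gives regret $T^{3/4}$ at one call per round (Section 4.1). Our two main results are that no circuit does better in high dimension (Section 5), and that a different circuit achieves $\widetilde O(\sqrt{nT})$ (Section 4.2).

The exponent $3/4$ is also optimal for online convex optimization with a linear optimization oracle for the decision set itself (Hazan and Kale, 2012; Aggarwal, 2026). That lower bound does not apply here, since an exact oracle for $\mathcal X$ would give us $\sqrt T$. Our obstacle is that a regret minimizer may temporarily conceal part of its own set.

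## 2. Regret Minimization

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. Losses are linear and are identified with vectors in $\mathbb B$. Convex losses reduce to this case by taking subgradients. Throughout, $\mathcal X\supseteq\mathbb B$ is compact and convex, and $h(y)=\max_{x\in\mathcal X}\langle x,y\rangle$. Thus $\mathcal X^\circ=\{h\le1\}$.

A *history* is a finite sequence $p=(g^1,\dots,g^m)$ of losses, of length $|p|=m$.

**Definition 1.** A *$\rho$-box* for $\mathcal X$ is a map from histories to $\mathcal X$ such that, for every history $p$ and every $x\in\mathcal X$,

$$R_p(x):=\sum_{s=1}^{|p|}\langle g^s,x^s-x\rangle\le\rho\sqrt{|p|},$$

where $x^s$ is the decision assigned to $(g^1,\dots,g^{s-1})$.

The case $|p|=1$ gives $\|x^1-x\|\le\rho$ on $\mathcal X$. Hence $\rho\ge1$ and

$$\mathcal X\subseteq2\rho\,\mathbb B,\qquad \mathbb B/(2\rho)\subseteq\mathcal X^\circ\subseteq\mathbb B .$$

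We also use *online gradient descent* (OGD; Zinkevich, 2003). If $x^{s+1}$ is the projection of $x^s-\eta_sg^s$ onto any closed convex set containing $x$, then

$$\langle g^s,x^s-x\rangle\le\frac{\|x^s-x\|^2-\|x^{s+1}-x\|^2}{2\eta_s}+\frac{\eta_s}{2}\|g^s\|^2. \tag{1}$$

In particular, OGD started at $0$ achieves regret $G\sqrt k$ on $\mathbb B$ against $k$ losses of norm at most $G$.

## 3. Regret Circuits for the Polar

**Definition 2.** A *polar circuit with $q$ calls per round* knows $n$, $T$, $\rho$ and the initial decision of a $\rho$-box for an unknown set $\mathcal X$. A *call* appends one loss to any previously evaluated history and returns the box's new decision. In round $t$, the circuit makes at most $q$ calls, outputs $y^t\in\mathcal X^\circ$, and observes $\ell^t\in\mathbb B$. Its regret is

$$R^T=\max_{u\in\mathcal X^\circ}\sum_{t=1}^T\langle\ell^t,y^t-u\rangle .$$

A circuit may therefore restart, copy and rewind the box. It may also randomize, and its memory and computation are unrestricted.

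**Theorem 1.** *Fix $\rho\ge44$. For $n,q\ge1$ and $T\ge2$, the best worst-case expected regret of a polar circuit is*

$$O\!\left(\sqrt T+\min\Big\{\sqrt{\tfrac{nT}{q}}\,\log^2T,\ \tfrac{T^{3/4}}{q^{1/4}}\Big\}\right)
\quad\text{and}\quad
\Omega\!\left(\sqrt T+\min\Big\{\sqrt{\tfrac{nT}{q\log 2n}},\ \tfrac{T^{3/4}}{q^{1/4}}\Big\}\right).$$

*The constants depend only on $\rho$. The upper bound is attained by deterministic circuits and holds for every $\rho\ge1$.*

In particular, $\widetilde\Theta(\min\{n,T\})$ calls per round are necessary and sufficient to preserve the rate $\sqrt T$.

**Feasibility on average.** The difficulty disappears if only the average decision $\bar y$ must be nearly feasible. Run one copy of the box, and let $x^t$ be its current decision. Start at $y^1=0$, obtain $y^t$ by projecting $y^{t-1}-\ell^{t-1}/\sqrt T$ onto $\mathbb B\cap\{\langle x^t,\cdot\rangle\le1\}$, and feed $-y^t$ to the box. Then $R^T\le\sqrt T$ by (1), and the box's guarantee gives $h(\bar y)\le1+\rho/\sqrt T$. This is in essence the reduction from approachability to regret minimization of Abernethy et al. (2011).

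**Probes.** Our circuits use the box in just one way. To *probe* a point $z\in\mathbb B$, start a fresh copy and feed it the constant loss $-z$. After $m-1$ calls we know $m$ decisions, and Definition 1 gives

$$h(z)\le\max_{s\le m}\langle x^s,z\rangle+\rho/\sqrt m . \tag{2}$$

## 4. Circuit Constructions for the Polar

### 4.1 Radial Scaling in Blocks

We first combine probes with the gauge reduction of Mhammedi (2022), which builds on Cutkosky and Orabona (2018).

Split time into blocks of $b=\lceil\sqrt{T/q}\,\rceil$ rounds, the last possibly shorter. For each block, OGD on $\mathbb B$ proposes a point $z$, and we probe $z$ throughout the block. In the $r$-th round of the block, let $\gamma_r$ be the maximum of $1$ and the values $\langle x^s,z\rangle$ seen so far. Output

$$y=\frac{z}{\gamma_r+\rho/\sqrt{qr}},$$

which is feasible by (2).

Let $\gamma$ be the final value of $\gamma_r$, and put $w=z/\gamma$. By (2), the denominator above lies in $[\gamma,\gamma+\rho/\sqrt{qr}]$, so $\|y-w\|\le\rho/\sqrt{qr}$. There are at most $2T/b$ blocks, so these errors sum to at most $4\rho T/\sqrt{qb}$.

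Let $\Lambda$ be the sum of the losses in the block. Suppose $\gamma>1$ and $\langle\Lambda,w\rangle<0$. Take a decision $x$ of the probe with $\langle x,z\rangle=\gamma$, and give OGD the loss $\tilde\Lambda=\Lambda-\langle\Lambda,w\rangle x$. Then $\langle\tilde\Lambda,z\rangle=0$, and $\langle\tilde\Lambda,u\rangle\le\langle\Lambda,u-w\rangle$ for $u\in\mathcal X^\circ$. Therefore

$$\langle\Lambda,w-u\rangle\le\langle\tilde\Lambda,z-u\rangle .$$

In all other cases we give OGD the loss $\tilde\Lambda=\Lambda$, and the same inequality is immediate. Since $\|\tilde\Lambda\|\le3\rho b$, the right-hand sides sum to at most $3\rho\sqrt{2bT}$. Adding the two bounds gives the following.

**Theorem 2.** *The block circuit has regret at most $9\rho\,(\sqrt T+T^{3/4}q^{-1/4})$.*

### 4.2 Probing at All Time Scales

The block circuit is limited by a conflict: a point must be probed for a long time to be trusted, but the learner must move quickly. We now mix probed points of all ages, giving young points small weight. We also use slightly larger learning rates at finer time scales. This creates negative regret terms that pay for the uncertainty of the young points.

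The outer loop runs continuous exponential weights on a shrinking superset of the feasible set, as in Hazan et al. (2018). Other uses of negative regret from increased learning rates appear in Agarwal et al. (2017) and Bubeck et al. (2017).

We need two known facts.

- Marginals of log-concave laws are log-concave. A log-concave variable $W$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr[W\ge0]\ge1/e$ and $\Pr[|W|\ge t]\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).
- A Gaussian with covariance $\sigma^2I$, conditioned on a convex body, has covariance $\preceq\sigma^2I$ (Brascamp and Lieb, 1976).

The tail bound gives $\mathbb E|W|^k\le e\,k!$. Consequently,

$$\Pr[W\le\tfrac16]\le1-\tfrac1e+\tfrac16\le\tfrac45,\qquad \mathbb E\,e^{\lambda W}\le1+6\lambda^2\quad(|\lambda|\le\tfrac12). \tag{3}$$

**Parameters.** Put $L=\lceil\log_2T\rceil$ and

$$\kappa=336L,\quad \varepsilon=\rho\sqrt{\tfrac{L+1}q},\quad\sigma=\kappa\varepsilon,\quad H=n\ln(2\rho T)+\tfrac1{2\sigma^2}+1,\quad\eta=\tfrac1{4\sigma}\sqrt{\tfrac HT}.$$

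In this subsection we assume $H\le T/(14\rho)^2$, that is, $\eta\sigma\le1/(56\rho)$. The learning rate at level $j\in\{-1,\dots,L-1\}$ is

$$\eta_j=2\eta\Big(14-\frac{j+1}L\Big).$$

**Epochs.** Epoch $k$ starts with a closed convex set $K_k$ satisfying $\mathcal X^\circ\subseteq K_k\subseteq\mathbb B$, where $K_1=\mathbb B$. Let $S_k$ be the sum of all earlier losses, and put

$$Z_k=\int_{K_k}\exp\Big(-\eta\langle S_k,u\rangle-\frac{\|u\|^2}{2\sigma^2}\Big)du .$$

Let $\mu$ be the corresponding probability measure on $K_k$, with mean $c$ and covariance $Q$. Then $0\prec Q\preceq\sigma^2I$. Write $\|v\|_Q=\sqrt{v^\top Qv}$.

Number the rounds of the epoch $r=1,2,\dots$. A *dyadic interval of level $j$* has the form $I=\{(i-1)2^j+1,\dots,i2^j\}$. For such an interval define

$$\ell_I=\sum_{r\in I}\ell^r,\qquad z_I=c-\frac{Q\ell_I}{6\|\ell_I\|_Q},\qquad\omega_I=6\eta_j\|\ell_I\|_Q ,$$

with $z_I=c$ if $\ell_I=0$. By Cauchy–Schwarz, each point $z\in\{c,z_I\}$ satisfies

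$$\langle v,z-c\rangle\le\|v\|_Q/6\quad\text{for all }v. \tag{4}$$

By (3), every closed halfspace containing $z$ therefore has positive $\mu$-measure. So $z\in\mathbb B$, and $z$ can be probed.

Let $D(r)$ be the partition of $\{1,\dots,r-1\}$ into dyadic intervals given by the binary expansion of $r-1$. It has at most one interval of each level $0,\dots,L-1$. An interval belongs to $D(r)$ exactly when it is the left half of a dyadic interval whose right half contains $r$.

**The circuit.** In round $r$ of an epoch, do the following.

1. Keep probes running at $c$ and at $z_I$ for each $I\in D(r)$. Deal the calls cyclically to $L+1$ slots, one for $c$ and one for each level. Empty slots forfeit their calls.
2. Let $\Delta^r$ be the maximum of $0$ and all values $\langle x,z\rangle-1$, where $z$ is currently probed and $x$ is a decision of its probe.
3. Output $y^r=w^r/(1+\Delta^r+\tau^r)$, where
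$$w^r=c+\sum_{I\in D(r)}\omega_I(z_I-c),\qquad\tau^r=\frac{\varepsilon}{\sqrt r}+\sum_{I\in D(r)}\frac{\varepsilon\,\omega_I}{\sqrt{r-\max I}} .$$
4. Observe $\ell^r$. End the epoch if $\Delta^r>0$, if $\eta\|\ell^1+\dots+\ell^r\|_Q\ge1/\kappa$, or if the horizon is reached.

If the epoch ends with $\Delta^r>0$, set $K_{k+1}=K_k\cap\{\langle x,\cdot\rangle\le1\}$ for a decision $x$ attaining the maximum in step 2. Otherwise set $K_{k+1}=K_k$. In both cases $\mathcal X^\circ\subseteq K_{k+1}$.

**Feasibility.** For $I\in D(r)$, the vector $\ell_I$ is a difference of two prefix sums that did not end the epoch. Hence

$$\omega_I\le\frac{\kappa\eta}{2L}\|\ell_I\|_Q\le\frac1L, \tag{5}$$

and $w^r$ is a convex combination of the probed points. A probe in its $s$-th round has received at least $\lfloor qs/(L+1)\rfloor$ calls, so its error term in (2) is at most $\varepsilon/\sqrt s$. By convexity, $h(w^r)\le1+\Delta^r+\tau^r$. Thus $y^r\in\mathcal X^\circ$, and $\|y^r-w^r\|\le\Delta^r+\tau^r$.

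**Loss within an epoch.** Suppose the epoch lasts $m$ rounds and its losses sum to $\Lambda$. Put $a=\eta\|\Lambda\|_Q$ and $\Delta=\Delta^m$. All earlier $\Delta^r$ vanish.

Pad the epoch with zero losses to length $2^L$, and let $U_j$ be the sum of $\|\ell_I\|_Q^2$ over the intervals of level $j$. Then $U_L=\|\Lambda\|_Q^2$ and $U_0\le\sigma^2m$. Summing $\ell_I^\top Q\ell_{I'}$ over the sibling pairs $(I,I')$ of level $j$ gives $(U_{j+1}-U_j)/2$. Since $\omega_I(z_I-c)=-\eta_jQ\ell_I$, summation by parts yields

$$\sum_r\langle\ell^r,w^r-c\rangle=-\sum_{j=0}^{L-1}\frac{\eta_j}2(U_{j+1}-U_j)=-13\eta U_L+14\eta U_0-\frac\eta L\sum_{j=0}^{L-1}U_j . \tag{6}$$

The last term pays for the probes at the points $z_I$. By (5), an interval $I\subseteq\{1,\dots,m\}$ contributes to $\sum_r\tau^r$ at most

$$2\varepsilon\omega_I\sqrt{|I|}\le\frac\eta L\,\sigma\|\ell_I\|_Q\sqrt{|I|}\le\frac\eta L\Big(\|\ell_I\|_Q^2+\frac{\sigma^2|I|}4\Big).$$

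These contributions total at most $\frac\eta L\sum_{j<L}U_j+\eta\sigma^2m/4$. The probe at $c$ contributes at most $2\varepsilon\sqrt m\le1/(\kappa^2\eta)+\eta\sigma^2m$. Combining with (6),

$$\sum_r\langle\ell^r,y^r\rangle\le\langle\Lambda,c\rangle+16\eta\sigma^2m+\frac{\kappa^{-2}-13a^2}\eta+\Delta . \tag{7}$$

**Change of potential.** Let $\beta=-\ln\mu(K_{k+1})$. The stopping rule gives $a\le1/\kappa+\eta\sigma\le1/4$. By Cauchy–Schwarz and (3) with $\lambda=2a$,

$$\frac{Z_{k+1}}{Z_k}=\mathbb E_\mu\big[e^{-\eta\langle\Lambda,u\rangle}\mathbf 1_{K_{k+1}}\big]\le\exp\Big(-\eta\langle\Lambda,c\rangle+12a^2-\frac\beta2\Big). \tag{8}$$

Suppose $\Delta=\langle x,z\rangle-1>0$. Put $s=\|x\|_Q\le2\rho\sigma$ and $W=\langle x,u-c\rangle/s$ for $u\sim\mu$. By (4), $W\le\frac16-\Delta/s$ on $K_{k+1}$. Therefore

$$e^{-\beta}\le\min\{4/5,\ e^{7/6-\Delta/s}\}.$$

It follows that $\beta\ge1/5$ and

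$$\Delta\le s(\beta+\tfrac76)\le14\rho\sigma\beta\le\frac\beta{4\eta}.$$

The bound $\Delta\le\beta/(4\eta)$ also holds when $\Delta=0$. Substituting it and (8) into (7),

$$\sum_r\langle\ell^r,y^r\rangle\le\frac1\eta\ln\frac{Z_k}{Z_{k+1}}+16\eta\sigma^2m+\frac1\eta\Big(\frac1{\kappa^2}-a^2-\frac\beta4\Big). \tag{9}$$

Every epoch except possibly the last has $a\ge1/\kappa$ or $\beta\ge1/5$, so its final term is nonpositive. For the last epoch that term is at most $1/\eta$.

**Summing over epochs.** Fix $u\in\mathcal X^\circ$, and let $S$ be the sum of all $T$ losses. The set $(1-\frac1T)u+\frac1T\mathcal X^\circ$ lies in every $K_k$ and has volume at least $(2\rho T)^{-n}\operatorname{vol}\mathbb B$. On this set, $\langle S,\cdot\rangle\le\langle S,u\rangle+2$. Since $Z_1\le\operatorname{vol}\mathbb B$, the logarithmic terms in (9) telescope to at most

$$\langle S,u\rangle+2+\frac{H-1}\eta .$$

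Hence $R^T\le2+H/\eta+16\eta\sigma^2T$, and the choice of $\eta$ gives the following.

**Theorem 3.** *If $H\le T/(14\rho)^2$, the multi-scale circuit has regret at most*

$$2+8\sigma\sqrt{HT}=O\big(\sqrt T+\sqrt{nT/q}\,\log^2T\big).$$

### 4.3 Comparison of the Two Constructions

If $H>T/(14\rho)^2$, then $\sigma\sqrt{HT}$ is at least both $T/\sqrt q$ and $\sqrt{T/2}$. It is therefore at least their geometric mean, which has order $T^{3/4}q^{-1/4}$. In this case the block circuit already has regret $O(\sigma\sqrt{HT})$. Choosing the better circuit proves the upper bound of Theorem 1.

The block circuit needs only $O(n)$ arithmetic operations per call. The multi-scale circuit has the better guarantee when $n\ll\sqrt{qT}$, up to logarithms. However, it uses means and covariances of log-concave measures, and we do not bound its running time.

## 5. Optimality of the Constructions

We prove the lower bound for a larger class of circuits. They may output any $y^t\in\mathbb B$, but are charged for the *cumulative violation*

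$$V^T=\sum_t\max\{0,h(y^t)-1\}.$$

The hard set has small spikes, which the box conceals for as long as its regret guarantee allows. Each loss asks the circuit whether one particular spike is present. As in Aggarwal (2026), each phase uses a random direction in fresh coordinates, and one comparator serves all phases. The concealing box and the counting argument are specific to our problem.

**The sets.** Let $M\le\min\{T,\sqrt{qT}\}$ be a positive integer. Put $d=1+\lceil16\ln M\rceil$, and assume $n\ge1+Md$. Define

$$\delta=\frac18\sqrt{\frac M{qT}}\le\frac1{8\sqrt M},\qquad b=\frac1{4\delta^2}=\frac{16qT}M .$$

Choose a unit vector $e_0$ and $d$-dimensional subspaces $E_1,\dots,E_M$, all mutually orthogonal. In each $E_i$, choose a set $C_i$ of $M$ unit vectors with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $e^{-d/8}\le M^{-2}$ by Hoeffding's inequality. Let

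$$\mathcal X_0=\operatorname{co}\Big(\mathbb B\cup\{2e_0\}\cup\bigcup_i\big\{2(1-8\delta)e_0+2v:\ v\in E_i\cap\mathbb B\big\}\Big).$$

The *spikes of group $i$* are the points $z(v)=2(1-7\delta)e_0+2v$ for $v\in C_i$. They have two properties.

- **(a)** $z(v)-2\delta e_0\in\mathcal X_0$.
- **(b)** The midpoint of two distinct spikes of one group lies in $\mathcal X_0$.

For (b), note that $w=(v+v')/2$ has norm at most $\sqrt3/2<7/8$, and that the midpoint equals

$$\tfrac18(2e_0)+\tfrac78\big(2(1-8\delta)e_0+2\cdot\tfrac87w\big).$$

Draw $v_i\in C_i$ and $\xi_i\in\{0,1\}$ uniformly and independently, and put $z_i=z(v_i)$. The hard set is

$$\mathcal X=\operatorname{co}\big(\mathcal X_0\cup\{z_i:\xi_i=1\}\big)\subseteq3\mathbb B .$$

There are $M$ phases of $\lfloor T/M\rfloor$ rounds each. The loss in phase $i$ is $-z_i/3$, and any remaining losses are zero.

**The box.** The box runs OGD from $0$ with step sizes $6/\sqrt s$. It projects onto the convex hull of $\mathcal X_0$ and the spikes that are *awake*, of which there are initially none. A spike $z_i$ with $\xi_i=1$ is awake on a history if some prefix $p$ has $R_p(z_i)>29\sqrt{|p|}$.

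Let $p'$ be a prefix of $p$. All distances are at most $6$, so summing (1) gives

$$R_p(x)-R_{p'}(x)\le9\sqrt{|p|} \tag{10}$$

whenever $x\in\mathcal X_0$ or $x$ is a spike awake on $p'$. One step adds at most $6$ to the regret against a spike. Hence every spike $z_i$ with $\xi_i=1$ has regret at most $(29+6+9)\sqrt{|p|}$. Since $R_p$ is affine, this is a $44$-box for $\mathcal X$.

By (a) and (10), every spike $z$, whether or not it lies in $\mathcal X$, satisfies

$$R_p(z)-R_{p'}(z)\le9\sqrt{|p|}+2\delta(|p|-|p'|)\le10\sqrt{|p|}\quad\text{if }|p|-|p'|\le b. \tag{11}$$

**The circuit must estimate the bits.** Let

$$u=\tfrac12\Big(e_0+\delta\sum_i(8-\xi_i)v_i\Big).$$

Then $\|u\|\le1$, and $u$ has inner product at most $1$ with every generator of $\mathcal X_0$. Moreover, $\langle z_i,u\rangle=1+\delta(1-\xi_i)$. Thus $u\in\mathcal X^\circ$.

For a round $t$ of phase $i$, put

$$a_t=\langle z_i,y^t\rangle-1-\delta(1-\xi_i).$$

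The regret against $u$ in this round is $-a_t/3$. If $\xi_i=1$, then $a_t\le h(y^t)-1$. If $\xi_i=0$, then (a) and $2e_0\in\mathcal X$ give $a_t\le(1+\delta)(h(y^t)-1)$. In both cases the violation is at least $\frac23\max\{0,a_t\}$. Summing over the rounds of all phases,

$$R^T+V^T\ge\frac13\sum_t|a_t| . \tag{12}$$

**Few spikes can be examined in advance.** Fix $i$. Condition on the circuit's randomness and on all $(v_j,\xi_j)$ with $j\ne i$, and consider the execution with $\xi_i=0$. Before phase $i$, this execution does not depend on $v_i$.

Say that a history $p$ *favors* a spike $z$ of group $i$ if $R_p(z)>9\sqrt{|p|}$. The empty history favors none. By (b) and (10), every history favors at most one.

Call $z$ *exposed* if $R_p(z)>19\sqrt{|p|}$ for some history $p$ evaluated before phase $i$. By (11), every prefix $p'$ of this history with $|p|-|p'|\le b$ favors $z$. None of these prefixes is empty, so there are more than $b$ of them, and each required a call. Distinct exposed spikes therefore account for disjoint sets of more than $b$ calls. At most $qT/b=M/16$ spikes are exposed, so $z_i$ is unexposed with probability at least $15/16$.

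**An unexposed spike stays hidden during its phase.** Phase $i$ contains at most $qT/M\le b$ calls. So every history $p$ evaluated by its end extends, by at most $b$ losses, a history evaluated before its start. If $z_i$ is unexposed, (11) gives $R_p(z_i)\le29\sqrt{|p|}$ for all these histories.

By induction on the calls, $z_i$ does not wake up by the end of phase $i$ in the execution with $\xi_i=1$. The two executions thus have the same outputs throughout phase $i$, and their values of $a_t$ differ by $\delta$. Consequently

$$\mathbb E|a_t|\ge\frac{15}{16}\cdot\frac\delta2 .$$

The phases cover at least $T/2$ rounds, so (12) gives $\mathbb E[R^T+V^T]\ge\delta T/16$. Fixing a worst choice of the $v_i$ and $\xi_i$ yields the following.

**Theorem 4.** *Let $M$ and $n$ be as above. For every circuit with outputs in $\mathbb B$, there are a set $\mathbb B\subseteq\mathcal X\subseteq3\mathbb B$, a $44$-box for it, and a fixed loss sequence such that*

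$$\mathbb E[R^T+V^T]\ge\frac1{128}\sqrt{MT/q}.$$

For $q\le T$ and $n\ge2$, we can take $M=\Omega(\min\{\sqrt{qT},\,n/\log2n\})$. In the remaining cases, the minimum in the lower bound of Theorem 1 is $O(\sqrt T)$. Finally, $\mathcal X=\mathbb B$ with independent uniform losses $\pm e_0$ forces expected regret $\Omega(\sqrt T)$. This completes the proof of Theorem 1.

## 6. Application: Formulas with Negation

Each polar circuit worsens the rate, so one might expect nested polars to worsen it repeatedly. De Morgan's laws prevent this, provided that intersections have a black-box circuit. The intersection circuit of Farina et al. (2019) projects onto $\mathcal X\cap\mathcal Y$, so it needs to know the sets. Radial scaling avoids the projection.

**Preimages.** Let $r\mathbb B\subseteq\mathcal X\subseteq R\,\mathbb B$, and let $P$ be an injective linear map with pseudoinverse $P^+$. Given a decision $x\in\mathcal X$, put $\nu=x-PP^+x$ and output

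$$z=\frac{r}{r+\|\nu\|}\,P^+x .$$

If $\nu=0$, then $Pz=x$. Otherwise $Pz$ is a convex combination of $x$ and $-r\nu/\|\nu\|$. In both cases $z\in P^{-1}(\mathcal X)$. On observing $\ell$, feed the regret minimizer for $\mathcal X$ the loss

$$g=(P^+)^\top\ell-\frac{\langle\ell,z\rangle}{r}\,\frac{\nu}{\|\nu\|},$$

omitting the last term if $\nu=0$. Then $\langle g,x\rangle=\langle\ell,z\rangle$, and $\langle g,Pu\rangle=\langle\ell,u\rangle$ for all $u$. So the regret against $u$ equals the inner regret against $Pu$. The norm of the losses grows by a factor of at most $\|P^+\|(1+R/r)$.

**Intersections.** The set $\mathcal X\cap\mathcal Y$ is the preimage of $\mathcal X\times\mathcal Y$ under $z\mapsto(z,z)$. It therefore has a rate-preserving black-box circuit whenever both sets contain $r\mathbb B$.

**Formulas.** Consider a formula whose leaves are unknown sets of dimension at most $n$, each containing the unit ball and equipped with a $\rho$-box. Allow products, convex hulls, images under surjective linear maps, preimages under injective linear maps, and polars. These operations include Minkowski sums and intersections.

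Every intermediate set lies between two known balls centered at the origin. Hence $\mathcal X^{\circ\circ}=\mathcal X$, and

$$\operatorname{co}\{\mathcal X,\mathcal Y\}^\circ=\mathcal X^\circ\cap\mathcal Y^\circ,\qquad(\mathcal X\times\mathcal Y)^\circ=\operatorname{co}\{\mathcal X^\circ\times\{0\},\{0\}\times\mathcal Y^\circ\},$$

$$(A\mathcal X)^\circ=(A^\top)^{-1}(\mathcal X^\circ),\qquad(P^{-1}(\mathcal X))^\circ=P^\top\mathcal X^\circ .$$

These identities move all polars to the leaves, where we apply Theorem 1. Each remaining operation is handled by the preimage circuit or by a circuit of Farina et al. (2019, Section 4). After rescaling losses, each of these has regret at most a constant times the sum of its inputs' regret bounds, plus $O(\sqrt T)$.

**Corollary 1.** *Every such formula has a circuit with one call per leaf per round and regret*

$$O\big(\min\{\sqrt{nT}\log^2T,\ T^{3/4}\}\big).$$

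*If every leaf lies below an even number of polars, the regret is $O(\sqrt T)$. The constants depend only on $\rho$, the number of operations, and the extreme nonzero singular values of the linear maps.*

## 7. Conclusion and Future Research

Polarity can be added to the calculus of regret circuits, but in high dimension it raises the optimal regret from $\sqrt T$ to $T^{3/4}$. The cause is that a regret minimizer certifies constraints quickly on average and only slowly at individual points.

Three questions remain. The first is to close the logarithmic gap in Theorem 1. The second is to reach $\widetilde O(\sqrt{nT})$ with arithmetic as cheap as that of the block circuit. The third is to find the price of polarity for boxes with stronger guarantees, such as predictive regret minimizers, whose probes converge faster.
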